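\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\I}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Mi}{\mathcal M_{\mathrm{ind}}}
\newcommand{\Mc}{\mathcal M_{\mathrm{com}}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Regret against Heterogeneous Rivals in Contextual First-Price Auctions with Budgets and One-Sided Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
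We consider repeated first-price auctions in which a bidder with a hard budget faces $k$ rivals and sees their highest bid only when she loses. Each rival bids its own unknown linear function of a $d$-dimensional context, plus a shock of unknown distribution. Existing square-root regret bounds for linear contextual competition take the highest bid itself to be linear plus noise, which amounts to giving all rivals the same slope. We determine the minimax regret over $T$ rounds without this restriction, for a fixed budget rate and up to logarithmic factors. It is $\sqrt{kdT}$ when the shocks are independent. It is $T^{3/5}$, for every fixed $k\ge2$, when they also share an additive component. Under arbitrary dependence it is $T^{(2r+1)/(3r+2)}$, where $r\le\min\{d,k-1\}$ is the dimension of the affine span of the slopes. The upper bounds need no smoothness, identifiability, or visibility condition, although the algorithm is not computationally efficient. The lower bounds hold even if the highest competing bid and its owner are always disclosed.
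\end{abstract}

\section{Introduction}

Display advertising is now sold mainly through first-price auctions. A bidder in such an auction decides how far to bid below her value by predicting the highest competing bid. That bid varies with the features of the impression and is often reported only to the losers. She must learn to predict it while spreading a fixed budget over the campaign.

\citet{fu} obtain $\widetilde O(\sqrt T)$ regret in this setting. Like earlier work on linear contextual competition, they model the highest competing bid as one linear function of the context plus independent noise. Their estimator uses the resulting invariance: after the correct linear function is subtracted, the residual has the same quantiles at all contexts. The highest bid, however, is a maximum over advertisers who care about different features. If each advertiser follows the linear model and two of them have different slopes, the invariance is in general lost. The context then changes the shape of the distribution as well as its location.

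We ask whether square-root regret survives this heterogeneity. The answer depends on how the rivals' shocks are related. If they are independent, it survives for any number of rivals. If they share one unobserved component, it fails already for two rivals and a scalar context. If they are arbitrarily dependent, the regret exponent runs through
\[
\frac12,\quad\frac35,\quad\frac58,\quad\frac7{11},\quad\ldots\quad\longrightarrow\quad\frac23
\]
as the slopes span $0,1,2,3,\ldots$ dimensions. In each case, censoring and a budget proportional to $T$ leave the exponent unchanged.

\subsection{Problem formulation}

There are $T$ rounds and a budget $B=\rho T$ with $0<\rho\le1$. In round $t$ the bidder sees a context $X_t$ and a value $V_t=f(X_t)$, and bids $b_t\in[0,V_t]$. The highest of the $k$ competing bids is
\begin{equation}\label{eq:model}
D_t=\max_{1\le i\le k}\bigl\{\langle\alpha_i,X_t\rangle+Z_{t,i}\bigr\}.
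\end{equation}
If $b_t>D_t$, she pays $b_t$, earns $V_t-b_t$, and learns only that she won. Otherwise she observes $D_t$, but not who submitted it. A \emph{model} $\omega$ consists of the slopes $\alpha_1,\ldots,\alpha_k$ and the joint law of the shock vector $Z$. The model and the context distribution are unknown.

Let $R(\pi)$ be the expected total reward of a nonanticipating, possibly randomized policy $\pi$ whose payments never exceed $B$. Let $\mathrm{OPT}$ be the supremum of $R$ over such policies when the instance is known, and set $\operatorname{Regret}(\pi)=\mathrm{OPT}-R(\pi)$. We write $a\vee b=\max\{a,b\}$ and $[n]=\{1,\ldots,n\}$. The letters $c,C$ denote positive constants that depend only on their subscripts.

\begin{assumption}[Boundedness]\label{ass:bounded}
We have $\|X_t\|_2\le1$, $\|\alpha_i\|_2\le1$, $V_t\in[0,1]$, and $Z_t\in[0,1]^k$. The contexts are i.i.d., the shock vectors are i.i.d., and the two sequences are independent.
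\end{assumption}

\begin{assumption}[Dependence among rivals]\label{ass:class}
The model lies in a known class $\M$, which is one of the following.
\begin{itemize}
\item $\Mi$: the shocks $Z_1,\ldots,Z_k$ are independent.
\item $\Mc$: $Z_i=U+W_i$, where $U,W_1,\ldots,W_k$ are independent.
\item $\M_r$, for $0\le r\le\min\{d,k-1\}$: the law of $Z$ is arbitrary, and the slopes lie in an unknown affine subspace of dimension $r$.
\end{itemize}
\end{assumption}

\paragraph{Discussion of Assumption~\ref{ass:class}.}
The class $\Mi$ describes asymmetric bidders with independent private information. The class $\Mc$ adds a feature of the impression that the rivals see and the learner does not. This is an additive version of the unobserved heterogeneity studied by \citet{kras}. Neither class restricts the slopes. The class $\M_0$ is the model of \citet{fu}, with noise $\max_iZ_i$. For $r=\min\{d,k-1\}$, the class $\M_r$ contains every model of the form~\eqref{eq:model}. The shock distributions may have atoms and may differ across rivals.

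\subsection{Main results and contributions}

Algorithm~\ref{alg} attains the rates below (Theorem~\ref{thm:main}), and Theorem~\ref{thm:lower} shows that they are optimal up to logarithmic factors for fixed $\rho$ and large $T$. The dependence on $k$ in the first row is optimal when $d\ge2\lceil\log_2k\rceil+2$. In the other rows $k$ is fixed.

\begin{center}
\begin{tabular}{lll}
\toprule
Class & Shocks & Minimax regret\\
\midrule
$\Mi$ & independent & $\sqrt{kdT}$\\
$\Mc$, $k\ge2$ & common plus independent & $T^{3/5}+\sqrt{dT}$\\
$\M_r$ & arbitrary & $T^{(2r+1)/(3r+2)}+\sqrt{dT}$\\
\bottomrule
\end{tabular}
\end{center}

The characterization has three parts.
\begin{enumerate}
\item \textbf{Sharp exponents for dependent rivals.}
A smooth statistic of $D$ need only be Lipschitz in the context. We show that it is nevertheless as easy to learn as a function of $r$ variables with $r+1$ derivatives. A parity construction shows that it is no easier.
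\item \textbf{Square-root regret for independent rivals.}
The individual bid distributions need not be identifiable from anonymous highest bids. Additivity of their logarithms is still enough for a parametric rate.
\item \textbf{Bidding under censoring without regularity.}
All upper bounds follow from one inequality (Lemma~\ref{lem:round}), which charges information at price scale $h$ in proportion to $h$. No density bound is needed, because a distribution cannot have much mass just above its own optimal bid.
\end{enumerate}

\subsection{Related work}

\paragraph{Learning to bid, with and without budgets.}
For i.i.d.\ competing bids under one-sided feedback, \citet{han} prove that the optimal regret is $\widetilde\Theta(\sqrt T)$. Their interval-splitting argument uses the small variance of the mass of a short interval, and our weights reflect the same idea. \citet{wang} add a budget through the dual pacing of \citet{bg}. Our budget control follows these papers and \citet{fu}.

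\paragraph{Contextual competition.}
\citet{bfg} study a linear model for the highest competing bid with log-concave noise. \citet{wen} and \citet{hu} combine the linear model with unknown values, the latter under budgets. These papers use full or binary feedback. \citet{fu} treat one-sided feedback for scalar contexts and for contexts on a monotone curve, under density, identifiability, visibility, and margin conditions. All these linear models correspond to $r=0$. We know of no earlier minimax rates for~\eqref{eq:model} with distinct slopes and unknown shock distributions.

\paragraph{Estimation from maxima.}
\citet{cdiz22} estimate independent bid distributions from the winning price and the winner's identity, without contexts. With contexts, \eqref{eq:model} is the unknown-index self-selection model, whose slopes can be recovered under Gaussian covariates \citep{cdiz23,gm,zhou}. We allow any context distribution and do not recover the slopes.

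\paragraph{Information-based online learning.}
Comparing regret with information gain is due to \citet{rvr}, and \citet{dvr} apply it to a quantized model. We convert such a comparison into a policy by exploration by optimization \citep{lg,xz}. Our exploration probabilities are a form of inverse gap weighting \citep{al}, and \citet{cggg} use chaining under one-sided feedback. The new ingredients here are Theorem~\ref{thm:entropy}, Lemma~\ref{lem:round}, and the lower-bound construction.

\section{Multiscale Approximation of Competing Bids}\label{sec:approx}

Since no residual has a context-free distribution, we approximate the conditional distribution of $D$ directly, one price scale at a time. We assume throughout that $T$ exceeds a universal constant, and set
\[
J=\lceil\log_2T\rceil,\qquad L=4J,\qquad\eta=2^{-L}\le T^{-4},\qquad h_j=2^{-j}\quad(0\le j\le J).
\]

\medskip\noindent\textbf{Rounding and Smoothing.}
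Let $\widetilde D$ be the smallest point of $\eta\mathbb Z$ strictly above $D$. Let $F_{\omega,x}$ be its distribution function (CDF) under model $\omega$ at context $x$. A grid bid $a\in\eta\mathbb Z$ wins exactly when $a\ge\widetilde D$, and it reveals $Y_a=a\vee\widetilde D$.

Let $\Upsilon$ be the average of $L$ independent uniform variables on $[0,1]$. For a bounded function $g$, define
\[
S_hg(a)=\E\,g(a+h\Upsilon).
\]
The density of $h\Upsilon$ is at most $L/h$ and has total variation at most $2L/h$. The average uses only prices above $a$, which a bid of $a$ leaves uncensored.

\begin{definition}[Resolution]\label{def:res}
Let $\eps\in[1/T,1]$. Let $\Gamma$ be either the \emph{linear link} $\Gamma(u)=u$ or the \emph{logarithmic link} $\Gamma(u)=\log(u\vee\eta)$. An $\eps$-\emph{resolution} of $\M$ is a sequence of maps $\xi_j:\M\to\Xi_j$, $0\le j\le J$, into finite sets, such that $\xi_j$ determines $\xi_{j-1}$ and the following holds. If $\xi_j(\omega)=\xi_j(\omega')$, then for every $x$ the CDFs $F=F_{\omega,x}$ and $F'=F_{\omega',x}$ satisfy
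\begin{align}
&F'(s)\le F(s+8\eta)+h_j&&\text{for all }s\in\R,\tag{R1}\label{R1}\\
&|S_{h_j}(\Gamma\circ F)(a)-S_{h_j}(\Gamma\circ F')(a)|\le\eps&&\text{for all }a\in[0,1]\text{ with }F(a-8\eta)\ge1/T.\tag{R2}\label{R2}
\end{align}
Its \emph{complexity} is $\mathcal C=\max_jh_j\log|\Xi_j|$.
\end{definition}

Thus level $j$ describes the CDF roughly and its average at scale $h_j$ accurately.

\medskip\noindent\textbf{Key Property: Small Resolutions.}
The upper bounds depend on the class only through the following theorem, which is proved in Appendix~\ref{app:entropy}.

\begin{theorem}[Complexity of the three classes]\label{thm:entropy}
Let $\eps\in[1/T,1]$ and $k\le T$. There are $\eps$-resolutions with
\begin{enumerate}
\item[(a)] $\mathcal C\le CL^3kd$ for $\Mi$, with the logarithmic link;
\item[(b)] $\mathcal C\le CL^2(kd+k^{3/2}\eps^{-1/2})$ for $\Mc$, with the linear link;
\item[(c)] $\mathcal C\le C_kL^{2k+2}(d+\eps^{-r/(r+1)})$ for $\M_r$, with the linear link.
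\end{enumerate}
\end{theorem}

To see the exponent in (c), regard a smooth statistic of $D$ as a function of the shifts $\langle\alpha_i,x\rangle$. Its partial derivatives are mixtures of multivariate CDFs, so about $1/\tau$ bits specify them to accuracy $\tau$. Another $\delta^{-r}$ bits specify its values on a $\delta$-net of the relative shifts. Together these determine the statistic to accuracy $\tau\delta$. The cheapest choice with $\tau\delta=\eps$ costs $\eps^{-r/(r+1)}$ bits.

\section{Algorithm Design}\label{sec:alg}

We price the budget with a multiplier $\lambda\ge0$. Weak duality gives
\begin{equation}\label{eq:dual}
\mathrm{OPT}\le T\Psi(\lambda),\qquad
\Psi(\lambda)=\E\Bigl[\sup_{b\ge0}\bigl(V-(1+\lambda)b\bigr)\Pp(D<b\mid X)\Bigr]+\lambda\rho.
\end{equation}
The inner problem is an unconstrained auction with the paced value $q=V/(1+\lambda)$. For $q\in[0,1]$ and a CDF $F$ supported on the grid, write
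\[
\mathcal B_q=\eta\mathbb Z\cap[0,q],\qquad\phi_F(b)=(q-b)F(b),\qquad\phi_F^\star=\max_{b\in\mathcal B_q}\phi_F(b).
\]
Since $F$ is constant between grid points, $\phi_F(s)\le\phi_F^\star$ for every real $s\ge0$. Rounding a bid upward shows that
\begin{equation}\label{eq:grid}
\sup_{b\ge0}(q-b)\Pp(D<b\mid X=x)\le\phi^\star_{F_{\omega,x}}+\eta.
\end{equation}

\paragraph{Regret and information in one round.}
Fix an $\eps$-resolution. The next lemma, proved in Appendix~\ref{app:round}, bounds the regret of a Bayesian bidder by what she learns about the labels $\xi_j$. Here $I(\cdot\,;\cdot)$ is mutual information.

\begin{lemma}[One-round inequality]\label{lem:round}
There is a universal constant $C_1$ such that the following holds with $\gamma_j=C_1L^5h_j/\eps$. Fix $x$ and $q$, draw $\omega$ from a finitely supported prior on $\M$, and let $F=F_{\omega,x}$. Then some distribution $p$ on $\mathcal B_q$ satisfies
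\[
\sum_ap(a)\,\E[\phi_F^\star-\phi_F(a)]\le C_1L^2\eps+\sum_ap(a)\sum_{j=0}^J\gamma_jI(\xi_j(\omega);Y_a).
\]
\end{lemma}

The factor $h_j$ in $\gamma_j$ offsets the growth of $\log|\Xi_j|$ at fine scales. It arises because an optimal bid $b$ satisfies $F(b+h)-F(b)\le h/(q-b)$.

\paragraph{Action selection and weight update.}
The algorithm has no prior. It keeps a positive probability vector $w_j$ on each $\Xi_j$. Given $(x,q)$, it chooses a distribution $p$ on $\mathcal B_q$. For every bid $a$ and observation $y$, it also chooses the next probability vector $w_j^+(\cdot\mid a,y)$, with entries at least $\eta/|\Xi_j|$. These choices minimize
\begin{equation}\label{eq:program}
\sup_{\omega\in\M}\ \sum_ap(a)\Biggl[\phi^\star_{F_{\omega,x}}-\phi_{F_{\omega,x}}(a)-\sum_{j=0}^J\gamma_j\,\E_{\omega,x}\log\frac{w_j^+(\xi_j(\omega)\mid a,Y_a)}{w_j(\xi_j(\omega))}\Biggr]
\end{equation}
to within $\eps$. To obtain a measurable rule, take the first such choice in a fixed countable dense list.

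\begin{lemma}[Value of the program]\label{lem:value}
The minimum of~\eqref{eq:program} is at most $CL^2\eps$.
\end{lemma}

\begin{proof}
In the variables $p(a)$ and $p(a)w_j^+(\cdot\mid a,y)$, the feasible set is a compact polytope. For each $\omega$ the objective is continuous and convex on it, because $(p,u)\mapsto p\log(p/u)$ is jointly convex. Apply the minimax theorem to finite sets of models and then use compactness. It follows that it suffices to bound the objective averaged over a finitely supported prior, with $(p,w^+)$ allowed to depend on the prior.

Take $p$ from Lemma~\ref{lem:round}. Let $w_j^+(\cdot\mid a,y)$ be the posterior law of $\xi_j$ given $Y_a=y$, mixed with weight $\eta$ with the uniform law. The averaged logarithmic term is then at least
\[
I(\xi_j;Y_a)+\mathrm{KL}(\operatorname{law}(\xi_j)\,\|\,w_j)+\log(1-\eta)\ge I(\xi_j;Y_a)-2\eta.
\]
Hence the averaged objective is at most $C_1L^2\eps+2\eta\sum_j\gamma_j\le CL^2\eps$.
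\end{proof}

\begin{algorithm}[ht]
\caption{Bidding against Heterogeneous Rivals with a Budget}\label{alg}
\begin{enumerate}
\item \textbf{Input and initialization.} Take $T$, $\rho$, and an $\eps$-resolution of $\M$. If $\rho\sqrt T<1$, always bid zero. Otherwise set $\nu=1/(\rho\sqrt T)$ and $\lambda_1=0$, and let each $w_{1,j}$ be uniform.
\item \textbf{For $t=1,\ldots,T$:}
\begin{enumerate}
\item Observe $(X_t,V_t)$ and set $q_t=V_t/(1+\lambda_t)$.
\item Compute $(p,w^+)$ from~\eqref{eq:program} at $(X_t,q_t,w_t)$, and bid $b_t\sim p$.
\item Observe $y_t=b_t\vee\widetilde D_t$ and the payment $c_t=b_t\I\{b_t>D_t\}$.
\item Set $w_{t+1,j}=w_j^+(\cdot\mid b_t,y_t)$ for all $j$, and $\lambda_{t+1}=0\vee(\lambda_t+\nu(c_t-\rho))$.
\item If less than one unit of budget remains, bid zero from then on.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}

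Define the rate $\mathcal R$ and the logarithmic factor $\mathcal L$ of each class by
\[
(\mathcal R,\mathcal L)=
\begin{cases}
\bigl(\sqrt{kdT},\ CL^9\bigr)&\text{for }\Mi,\\[2pt]
\bigl((kT)^{3/5}+\sqrt{kdT},\ CL^8\bigr)&\text{for }\Mc,\\[2pt]
\bigl(T^{(2r+1)/(3r+2)}+\sqrt{dT},\ C_kL^{2k+8}\bigr)&\text{for }\M_r.
\end{cases}
\]
We run the algorithm with $\eps=\mathcal R/T$ and the resolution of Theorem~\ref{thm:entropy}. If $\mathcal R>T$ or $k>T$, the following bounds hold for any policy.

\begin{theorem}[Main Result]\label{thm:main}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:class}, Algorithm~\ref{alg} respects the budget and satisfies
$\operatorname{Regret}(\pi)\le\mathcal L\mathcal R/\rho$.

Without a budget, run it with $\lambda_t=0$ and no stopping rule. Its expected regret against the optimal bid of each round is then at most $\mathcal L\mathcal R$, even if contexts and values are chosen by an adversary who sees the past.
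\end{theorem}

\begin{proof}
We may assume $\rho\sqrt T\ge1$, since otherwise $\mathcal R/\rho\ge T$. Payments are at most one, so the stopping rule ensures feasibility. We analyze the run that ignores this rule and account for stopping at the end.

\paragraph{Regret at the paced values.}
Let $\omega$ be the true model and $F_t=F_{\omega,X_t}$. Put $\operatorname{reg}_t=\phi^\star_{F_t}-\phi_{F_t}(b_t)\ge0$, computed at the value $q_t$. Condition on the past and on $(X_t,q_t)$, and evaluate~\eqref{eq:program} at $\omega$. Lemma~\ref{lem:value} gives
\[
\E\operatorname{reg}_t\le CL^2\eps+\sum_j\gamma_j\,\E\log\frac{w_{t+1,j}(\xi_j(\omega))}{w_{t,j}(\xi_j(\omega))}.
\]
The logarithms telescope to at most $\log|\Xi_j|$. Therefore
\begin{equation}\label{eq:primal}
\sum_{t=1}^T\E\operatorname{reg}_t\le CL^2\eps T+CL^6\,\mathcal C/\eps.
\end{equation}
By Theorem~\ref{thm:entropy} and the choice of $\eps$, this is $O(\mathcal L\mathcal R)$. We have used only that $Z_t$ is independent of the past and of $(X_t,q_t,b_t)$. Together with~\eqref{eq:grid}, this proves the statement without a budget.

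\paragraph{The multiplier.}
If $\lambda_t\ge1/\rho-1$, then $c_t\le q_t\le\rho$ and the multiplier does not increase. Since $\nu\le1$, it follows that $\lambda_t\le1/\rho$ for all $t$. Summing $\lambda_{t+1}^2\le\lambda_t^2+2\nu\lambda_t(c_t-\rho)+\nu^2$ gives $\sum_t\lambda_t(\rho-c_t)\le\sqrt T/(2\rho)$.

\paragraph{Comparison with the benchmark.}
The reward in round $t$ equals $(1+\lambda_t)(q_t-b_t)\I\{b_t>D_t\}+\lambda_tc_t$. Since $X_t$ is independent of $\lambda_t$, inequalities~\eqref{eq:dual} and~\eqref{eq:grid} show that its expectation is at least
\[
\mathrm{OPT}/T-\E[\lambda_t(\rho-c_t)]-\frac2\rho\bigl(\E\operatorname{reg}_t+\eta\bigr).
\]
After summing over $t$, the total shortfall is $O(\mathcal L\mathcal R/\rho)$.

\paragraph{Early stopping.}
If the rule is triggered after round $\tau<T$, then
\[
\rho T-1<\sum_{t\le\tau}c_t\le\rho\tau+\lambda_{\tau+1}/\nu\le\rho\tau+\sqrt T.
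\]
Stopping therefore loses at most $T-\tau\le2\sqrt T/\rho$. Enlarging the constant in $\mathcal L$ completes the proof.
\end{proof}

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Suppose that $D_t$ and the identity of a highest rival, with ties broken uniformly, are disclosed after every round. For every policy there is an instance satisfying Assumption~\ref{ass:bounded}, with a model in the stated class, on which the regret is at least
\begin{enumerate}
\item[(a)] $c_rB^{(2r+1)/(3r+2)}-2$ for $\M_r$, if $r\ge1$;
\item[(b)] $cB^{3/5}-2$ for $\Mc$, if $k\ge2$;
\item[(c)] $c\sqrt{kdB}-2$ for $\Mi$, if $d\ge2\lceil\log_2k\rceil+2$ and $B\ge kd^2$;
\item[(d)] $c\sqrt{dB}-2$ for each of the classes, if $B\ge d^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For (a), we attach to each context a rare event on which $r+1$ rivals tie at that context. We then raise a random subset of them slightly relative to the others. The parity of this subset changes the best bid at that context. At every other context some rival is out of contention, and the parity is almost invisible. In these instances $D$ has a twice continuously differentiable conditional density with uniformly bounded derivatives. Assuming that much smoothness would therefore not improve the exponents.

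\section{Structured Contexts and Nonlinear Rivals}

Suppose now that rival $i$ bids $m_i(X)+Z_i$, where $m_i$ belongs to a known class $\mathcal F$ of functions bounded by one.

\begin{proposition}[General responses]\label{prop:ext}
Suppose that $\mathcal F$ has an $\eta$-net in the supremum norm with at most $e^{\bar dL}$ elements, where $\bar d\ge1$. Then the bounds of Theorem~\ref{thm:main} for independent and common shocks hold with $\bar d$ in place of $d$.

Suppose also that, for every model, the set $\{(m_i(x)-m_1(x))_{i\le k}\}$, with $x$ ranging over a known context set, has supremum-norm $\delta$-nets of size at most $A\delta^{-r}$ for all $\delta\in(0,1]$. Then the bound for $\M_r$ holds under arbitrary dependence, with $\bar d$ in place of $d$ and a constant depending on $k,A,r$.
\end{proposition}

\begin{proof}
Linearity is used in Appendix~\ref{app:entropy} only to count the rounded response functions and to construct the $\delta$-net in part (c). The two hypotheses supply these steps.
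\end{proof}

For example, let the responses be linear and let the contexts lie on a known coordinatewise monotone curve, the geometry considered by \citet{fu}. Such a curve in the unit ball has length at most $2\sqrt d$, so the proposition applies with $r=1$. For fixed $k$, $d$, and $\rho$, the regret is $\widetilde O(T^{3/5})$ whatever the slopes and the dependence. The exponent cannot be improved in general, since the instance in Theorem~\ref{thm:lower}(b) has its contexts on a segment.

\section{Conclusion}

We have determined the minimax regret of contextual bidding against finitely many rivals with different slopes, under one-sided feedback and a hard budget. Square-root regret is attainable if the rivals share a slope or have independent shocks. One common shock raises the exponent to $3/5$, and general dependence raises it to $(2r+1)/(3r+2)$.

\noindent\textbf{Limitations and Extensions.}
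The results are statistical. The program~\eqref{eq:program} has exponentially many variables, and we do not know whether the rates can be attained in polynomial time. The algorithm is tuned to a known class. Our bounds do not match in $\rho$, nor in $k$ outside the independent case, and for $\M_r$ the power of the logarithm grows with $k$.

\appendix

\section{Proofs for Section~\ref{sec:approx}}\label{app:entropy}

A \emph{record of size $n$} is a map with at most $e^n$ values. Sizes add when records are combined.

\subsection{Auxiliary lemmas}

\begin{lemma}[Smoothed functions]\label{lem:smooth}
For $h\in(0,1]$, measurable functions $g:\R\to[-1,1]$ have a record of size $CL^3/h$ such that equal records imply $|S_hg-S_h\tilde g|\le6\eta$ on $[-1,2]$.
\end{lemma}

\begin{proof}
The operator $S_h$ is a composition of $L$ moving averages of length $h/L$. Differentiating one of them gives a difference quotient, so $|(S_hg)^{(l)}|\le(2L/h)^l$ for $l\le L-1$. Cover $[-1,2]$ by $O(L/h)$ intervals of length $h/(4L)$, and rescale each to $[0,1]$. On each interval the Taylor polynomial of degree $L-2$ has coefficients in $[-1,1]$ and error at most $2^{-(L-1)}=2\eta$. Record all coefficients to accuracy $\eta/L$.
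\end{proof}

\begin{lemma}[Products of CDFs]\label{lem:product}
Let $k\le T$ and $1/(4T)\le\tau\le1$. Tuples $(G_1,\ldots,G_k)$ of CDFs supported on $\eta\mathbb Z\cap[0,1]$ have a record of size $CkL^2/\tau$ with the following property. For equal records and any $s\in\R^k$, the products $P=\prod_iG_i(s_i)$ and $P'=\prod_iG_i'(s_i)$ satisfy $|P-P'|\le\tau$. Moreover, $P\ge1/T$ implies $P'\ge\eta$.
\end{lemma}

\begin{proof}
Partition $[0,\infty]$ into $[0,\eta)$, $[L,\infty]$, and $O(L/\tau)$ intervals whose endpoints have ratio at most $1+\tau$. For every $i$ and every grid point, record the interval containing $-\log G_i$. By monotonicity it suffices to record where each endpoint is crossed, which gives the stated size.

If some $-\log G_i(s_i)$ is at least $L$, both products are at most $e^{-L}\le\eta$. Otherwise $\Lambda=-\log P$ and $\Lambda'=-\log P'$ satisfy $\Lambda'\le(1+\tau)\Lambda+k\eta$. Hence $P-P'\le e^{-\Lambda}(\tau\Lambda+k\eta)\le\tau/e+k\eta\le\tau$, and the reverse bound is symmetric. Finally, $P\ge1/T$ gives $P'\ge T^{-2}e^{-k\eta}\ge\eta$.
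\end{proof}

The next lemma is an elementary discrete analogue of the entropy bound of \citet{bgl}.

\begin{lemma}[Multivariate CDFs]\label{lem:cdf}
For $\tau\in(0,1]$, laws on $(\eta\mathbb Z\cap[-1,1])^k$ have a record of size $C_kL^{2k+1}/\tau$ such that equal records imply that the CDFs differ by at most $\tau$ everywhere.
\end{lemma}

\begin{proof}
Index each axis by integers in $[0,2^{L+2})$, call a product of dyadic intervals a box, and let $n=(L+3)^k$. There are at most $2^{k(L+3)}$ boxes. Every point lies in $n$ of them, and every lower orthant is a disjoint union of at most $n$ of them. Record $\lfloor n\Pp(Q)/\tau\rfloor$ for every box $Q$. This determines the CDF to within $\tau$. The recorded integers sum to at most $n^2/\tau$, so there are at most $(2^{k(L+3)}+1)^{n^2/\tau}$ records.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}

\paragraph{Reduction to rounded models.}
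It suffices to construct, for each $h=h_j$, a record of size $\mathcal C/(2h)$ that ensures \eqref{R1} and~\eqref{R2}. We then let $\xi_j$ collect the records of levels $0,\ldots,j$.

Round the slopes to an $\eta$-net of the unit ball and record them, at size $CkdL$. Write $m_i\in[-1,1]$ for the rounded shift of rival $i$ at $x$. Round each $Z_i$ down to the grid. In $\Mc$, instead shift $U$ to have essential infimum zero, so that $U,W_i\in[0,1]$, and round these variables. From now on all shocks are the rounded ones.

The resulting highest bid $D^\circ$ is within $4\eta$ of $\widetilde D$. Its CDF $F^\circ$ therefore satisfies $F^\circ(s-4\eta)\le F(s)\le F^\circ(s+4\eta)$. Either link is nondecreasing with oscillation at most $L$, so $\int|\Gamma\circ F-\Gamma\circ F^\circ|\le8\eta L$ and
\[
|S_h(\Gamma\circ F)-S_h(\Gamma\circ F^\circ)|\le8\eta L^2/h\le\eps/4.
\]
Thus the record need only determine, for every $x$:
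\begin{enumerate}
\item[(i)] $F^\circ$ to within $h$;
\item[(ii)] $S_h(\Gamma\circ F^\circ)(a)$ to within $\eps/2$, at each $a\in[0,1]$ where one of the two models being compared has $F^\circ(a)\ge1/T$.
\end{enumerate}
For the linear link, $S_hF^\circ(a)=\E\psi(D^\circ)$ with $\psi(y)=\Pp(a+h\Upsilon\ge y)$. The derivative $\psi'$ is continuous, compactly supported, bounded by $L/h$, and of total variation at most $2L/h$.

\paragraph{(a) Independent shocks.}
Here $F^\circ(s)=\prod_iG_i(s-m_i)$, where $G_i$ is the CDF of $Z_i$. Lemma~\ref{lem:product} with $\tau=h$ gives (i). It also shows that, at a point $a$ as in (ii), both models have $F^\circ\ge\eta$ on $[a,\infty)$. No truncation in $\Gamma$ is then active, and for both models
\[
S_h(\Gamma\circ F^\circ)(a)=\sum_iS_h(\Gamma\circ G_i)(a-m_i).
\]
Apply Lemma~\ref{lem:smooth} to each $(\Gamma\circ G_i)/L$. This determines the sum to within $6kL\eta\le\eps/2$. The total size is at most $CkdL+CkL^3/h$.

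\paragraph{(b) A common shock.}
Here $D^\circ=U+\max_i(m_i+W_i)$. Apply Lemma~\ref{lem:product} with $\tau=h/2$, once to $(W_1,\ldots,W_k)$ and once to $U$. The CDFs of the two independent summands are then each determined to within $h/2$, which gives (i).

Let $W$ be any one of the $k+1$ independent variables. With the others fixed, $\psi(D^\circ)=g(W)$, where $g'$ has compact support and total variation at most $3L/h$. Since $g(y)=g(\infty)+\int(z-y)_+\,dg'(z)$,
\[
\E g(W)=g(\infty)+\int\Pi(z)\,dg'(z),\qquad\Pi(z)=\E(z-W)_+.
\]
The function $\Pi$ vanishes below $0$ and has slope one above $1$. On $[0,1]$ it is convex, $1$-Lipschitz, and bounded by one. By \citet{bron}, such functions have a record of size $C\tau^{-1/2}$ that determines them uniformly to within $\tau$. Take $\tau=\eps h/(6(k+1)L)$ and record $\Pi$ for all $k+1$ variables. Replacing the variables one at a time changes $\E\psi(D^\circ)$ by at most $3(k+1)L\tau/h=\eps/2$. This gives (ii), at an additional size of $Ck^{3/2}\sqrt{L/(\eps h)}$.

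\paragraph{(c) Arbitrary dependence.}
Lemma~\ref{lem:cdf}, applied to $Z$ with accuracy $h$, gives (i). For $m\in\R^k$, let $F^m$ be the CDF of $\max_i(m_i+Z_i)$. Set
\[
\delta=\eps^{1/(r+1)},\qquad\tau=\frac{\eps h}{8kL\delta}.
\]
We first record derivatives. Let $G^{(i)}$ be the joint CDF of $(Z_i,(Z_l-Z_i)_{l\ne i})$. For almost every $m$ there are no ties among the rivals, and
\begin{align*}
\frac{\partial}{\partial m_i}S_hF^m(a)
&=\E\bigl[\psi'(m_i+Z_i)\,\I\{Z_l-Z_i\le m_i-m_l\text{ for all }l\ne i\}\bigr]\\
&=-\int G^{(i)}\bigl(z-m_i,(m_i-m_l)_{l\ne i}\bigr)\,d\psi'(z).
\end{align*}
The first equality is a form of the Williams--Daly--Zachary identity from discrete choice. Record each $G^{(i)}$ to accuracy $\tau$ by Lemma~\ref{lem:cdf}. For two models with equal records and any $a\in\R$, the difference of their Lipschitz functions $m\mapsto S_hF^m(a)$ has partial derivatives at most $2L\tau/h$ in absolute value almost everywhere. It is therefore $\eps/(4\delta)$-Lipschitz in the supremum norm.

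We next record values. As $x$ varies, the relative shifts $\tilde m=(m_i-m_1)_i$ stay within $2\eta$ of the intersection of $[-2,2]^k$ with a subspace of dimension at most $r$. They thus have a $\delta$-net of at most $(9/\delta)^r$ points. Fix one such net for each tuple of rounded slopes, and apply Lemma~\ref{lem:smooth} to $F^{\hat m}$ for every net point $\hat m$. Since $S_hF^m(a)=S_hF^{\tilde m}(a-m_1)$ and $a-m_1\in[-1,2]$, the records determine this quantity to within $6\eta+\eps/4\le\eps/2$.

The total size is at most $C_k\bigl(dL+L^{2k+2}\delta/(\eps h)+L^3\delta^{-r}/h\bigr)$. Since $\delta/\eps=\delta^{-r}=\eps^{-r/(r+1)}$, the theorem follows.\qed

\section{Proofs for Section~\ref{sec:alg}}\label{app:round}

\subsection{Two elementary inequalities}

For CDFs $P,Q$ of $\widetilde D$, let $H_a(P,Q)$ be the Hellinger distance between the corresponding laws of $Y_a$. We use the normalization $H^2=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$, for which $H^2\le\mathrm{KL}$. Let $\psi$ be a function of $Y_a$ with $|\psi|\le1$. The triangle and Cauchy--Schwarz inequalities give, with $H=H_a(P,Q)$,
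\begin{equation}\label{eq:hell}
\Bigl|\sqrt{\E_P\psi^2}-\sqrt{\E_Q\psi^2}\Bigr|\le H,\qquad
|\E_P\psi-\E_Q\psi|\le2H\sqrt{\E_Q\psi^2}+H^2.
\end{equation}
In particular, $|\sqrt{P(s)}-\sqrt{Q(s)}|\le H$ for all $s\ge a$.

For the logarithmic link, $u\in[\eta,1]$, and $u'\in[0,1]$, we have
\begin{equation}\label{eq:log}
\bigl|u'-u-u(\Gamma(u')-\Gamma(u))\bigr|\le\eta+CL(\sqrt{u'}-\sqrt u)^2.
\end{equation}
Indeed, replacing $u'$ by $u'\vee\eta$ changes the left side by at most $\eta$ and does not increase the right side. So let $y=\sqrt{u'/u}\ge\sqrt\eta$. The left side is then $u(y^2-1-2\log y)$. For $y\ge1/2$, the bound $\log y\ge1-1/y$ shows that this is at most $5u(y-1)^2$. For $y<1/2$, it is at most $u\log(1/\eta)\le4Lu(y-1)^2$.

\subsection{Proof of Lemma~\ref{lem:round}}

Let $\bar F=\E F$, $F_j=\E[F\mid\xi_j]$, and $R=\phi_F^\star-\phi_{\bar F}^\star$. Below, $\Delta$ ranges over those $h_j$ that are at least $\eps$.

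\paragraph{The bid distribution.}
Let $a_\Delta$ be the smallest bid in $\mathcal B_q$ with $\phi_{\bar F}(a_\Delta)\ge\phi_{\bar F}^\star-\Delta$. For each $\Delta$, let $p$ give mass $\eps/(2\Delta)$ to $a_\Delta$. These masses sum to at most one, and the remainder goes to a maximizer of $\phi_{\bar F}$. The expected regret of $p$ is at most $\E R+L\eps$.

Define the nonnegative random variables
\[
K_\Delta=\sum_{j=0}^Jh_j\sum_{i=0}^j\E\bigl[H_{a_\Delta}^2(F_j,\bar F)\mid\xi_i\bigr].
\]
Since $\E H_a^2(F_j,\bar F)\le I(\xi_j;Y_a)$,
\[
\E\sum_\Delta\frac{K_\Delta}\Delta\le\frac{2L}\eps\sum_ap(a)\sum_jh_jI(\xi_j;Y_a).
\]
Put $\beta=c_0L^{-2}$ for a small universal constant $c_0$. The lemma follows once we prove, for every model in the support of the prior, that
\begin{equation}\label{eq:claim}
R\le\frac{2\eps}\beta+\frac2{\beta^2}\sum_\Delta\frac{K_\Delta}\Delta.
\end{equation}
Fix a model $\omega$ that violates~\eqref{eq:claim}. We derive a contradiction, with constants $C$ that do not depend on $c_0$.

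\paragraph{Choosing a visible price.}
Let $b$ maximize $\phi_F$ over $\mathcal B_q$ and put $\kappa=q-b$. Both $\kappa$ and $F(b)$ lie in $[R,1]$. Since $\beta R/2>\eps\ge1/T$, there is $n\le J$ such that $h=h_n$ satisfies $\beta R/2<h\le\beta R$. For small $c_0$, we have $(L+1)h\le R/4$.

The function $e(s)=\phi_F^\star-\phi_{\bar F}(s)$ takes values in $[R,1]$ on $[0,q]$, and $R>2^{-L}$. It therefore cannot halve $L$ times in succession along $b+h,\ldots,b+(L+1)h$. Hence some grid point $z\in\{b+h,\ldots,b+Lh\}$ satisfies $e(z+h)\ge e(z)/2$. Choose $\Delta$ with $\Delta/2<e(z)\le\Delta$. Then $\Delta\ge R$ and $a:=a_\Delta\le z$. Moreover,
\begin{equation}\label{eq:signal}
\kappa\bigl[F(b)-\bar F(z+h)\bigr]\ge e(z+h)-R/4\ge\tfrac34e(z+h)\ge\Delta/6.
\end{equation}

Write $H_j=H_a(F_j,\bar F)$. The failure of~\eqref{eq:claim} gives $K_\Delta\le\beta^2R\Delta/2\le\beta\Delta h$. We also have $\eps\le h\le\beta\Delta$. Treating $a$ and $n$ as fixed numbers, we obtain at $\omega$, for all $j\le n$,
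\begin{equation}\label{eq:small}
h_jH_j^2\le\beta^2\Delta^2,\qquad H_j^2\le\beta\Delta,\qquad\E[H_n^2\mid\xi_j]\le\beta\Delta.
\end{equation}

\paragraph{Decomposition across scales.}
Optimality of $b$ gives $(q-s)F(s)\le\kappa F(b)$ for all $s\ge b$. Hence, for $j\le n$ and $b\le s\le z+2h_j+8\eta$,
\begin{equation}\label{eq:lip}
F(s)-F(b)\le1-\frac{F(b)}{F(s)}\le\frac{s-b}\kappa\le\frac{2Lh_j}\kappa.
\end{equation}
On $[b,\infty)$, let $\vartheta=1$ for the linear link and $\vartheta=F(b)/F$ for the logarithmic link. In both cases $0<\vartheta\le1$ and $\vartheta F\ge F(b)$. Define the linear functionals
\[
\ell_0(Q)=S_{h_0}(\vartheta Q)(z),\qquad\ell_j(Q)=S_{h_j}(\vartheta Q)(z)-S_{h_{j-1}}(\vartheta Q)(z)\quad(1\le j\le n).
\]
Their sum at $F-\bar F$ is $S_h(\vartheta(F-\bar F))(z)\ge F(b)-\bar F(z+h)$. By~\eqref{eq:signal},
\begin{equation}\label{eq:split}
\frac\Delta6\le\sum_{j=0}^n\kappa|\ell_j(F_j-\bar F)|+\sum_{j=0}^n|\ell_j(F-F_j)|.
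\end{equation}
We show that each summand is at most $CL\beta\Delta$.

\paragraph{The first sum.}
We have $\ell_j(Q)=\E_Q\psi_j(\widetilde D)$, where $\psi_j(y)=\ell_j(\I\{y\le\cdot\,\})$. This function is bounded by one and constant on $y\le z$. Since $a\le z$, it is a function of $Y_a$.

For $j\ge1$, the function $\psi_j$ vanishes above $z+2h_j$. By~\eqref{eq:lip}, its absolute value on $y\le z$ is at most $2Lh_j/\kappa$. Averaging~\eqref{R1} at level $n$ and using $z-8\eta\ge b$ gives
\[
F_n(z+2h_j)-F_n(z)\le F(z+2h_j+8\eta)-F(z-8\eta)+2h\le\frac{2Lh_j}\kappa+2h.
\]
Thus $\E_{F_n}\psi_j^2\le6Lh_j/\kappa$, and this bound is trivial for $j=0$. Apply the first inequality of~\eqref{eq:hell} to $(F_n,\bar F)$ and the second to $(F_j,\bar F)$. With $\kappa\le1$ and~\eqref{eq:small}, we obtain
\[
\kappa|\ell_j(F_j-\bar F)|\le2H_j\sqrt{6Lh_j}+2H_jH_n+H_j^2\le C\sqrt L\,\beta\Delta.
\]

\paragraph{The second sum.}
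Draw $\omega'$ from the prior conditioned on $\xi_j(\omega')=\xi_j(\omega)$, and mark its quantities with primes. Then $F_j=\E F'$. Since $F(z-8\eta)\ge F(b)\ge1/T$, condition~\eqref{R2} applies at $z$ for every level $i\le j$. For the linear link this already gives $|\ell_j(F-F_j)|\le2\eps\le2\beta\Delta$.

For the logarithmic link, apply~\eqref{eq:log} with $u=F(s)$ and $u'=F'(s)$, and multiply by $\vartheta(s)$. Because $\vartheta F$ is the constant $F(b)$, condition~\eqref{R2} yields, for $i\le j$,
\begin{equation}\label{eq:second}
\bigl|S_{h_i}(\vartheta(F'-F))(z)\bigr|\le\eps+\eta+CL\,S_{h_i}\bigl[(\sqrt{F'}-\sqrt F)^2\bigr](z).
\end{equation}
Pass from $F'$ to $F$ through $F_n'$, $\bar F$, and $F_n$. On $[a,\infty)$ this gives
\[
(\sqrt{F'}-\sqrt F)^2\le4\bigl(|F'-F_n'|+(H_n')^2+H_n^2+|F-F_n|\bigr).
\]
By~\eqref{R1}, $|F-F_n|(s)\le h+F(s+8\eta)-F(s-8\eta)$, and the last difference integrates to $16\eta$. Hence $S_{h_i}|F-F_n|\le h+16\eta L/h_J\le2h$. The same holds for $F'$. By~\eqref{eq:small}, the average of~\eqref{eq:second} over $\omega'$ is at most $CL\beta\Delta$. Therefore $|\ell_j(F-F_j)|\le CL\beta\Delta$.

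Inequality~\eqref{eq:split} now gives $\Delta/6\le CL^2\beta\Delta=Cc_0\Delta$, which is false for small $c_0$. This proves~\eqref{eq:claim} and the lemma.\qed

\section{Proofs for Section~\ref{sec:regret}}\label{app:lower}

\subsection{A shock with two optimal bids}

Consider the strictly convex curve $z\mapsto\frac{6/5}{2-z}$ on $z<2$. Choose a CDF supported on $[0,1]$ that coincides with the tangent lines of this curve near $1/5$ and $1/2$, and lies strictly below the curve except at these two points. Choose its density to be smooth and positive on $(0,1)$, proportional to $z^4$ near $0$, and proportional to $(1-z)^4$ near $1$. Such a CDF is obtained by smoothing the maximum of the two tangents and bending its ends.

Let $U_0$ have this law and set $U=\frac12+U_0/64$. Write $G$ and $g$ for the CDF and density of $U$, and put $q_0=\frac12+\frac1{32}$. The following properties hold for a small universal $\delta_0\le1/8$.
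\begin{enumerate}
\item[(U1)] The function $(q_0-z)G(z)$ attains its maximum $\phi_0$ at exactly two points $z_1<z_2$. Near each of them $G$ is affine. Also $g(z_i)(q_0-z_i)=G(z_i)$, with $G(z_1)=2/3$ and $G(z_2)=4/5$.
\item[(U2)] The density $g$ is twice continuously differentiable on $\R$, and $(g')^2+(g'')^2\le Cg$.
\item[(U3)] If $z_-\le z\le z_+\le z_-+\delta_0$, then $g(z)\le C(g(z_-)+g(z_+))$.
\end{enumerate}
Property (U3) holds because $g$ is monotone near each end of its support and bounded below away from the ends. Let $I$ denote the disclosed identity of the highest rival. The next lemma is an application of Assouad's method.

\begin{lemma}[Reduction to testing]\label{lem:assouad}
Take $n$ active contexts, each of probability $\rho/(2n)$, and one inactive context with the remaining probability. Consider models indexed by $s\in\{\pm1\}^n$. Suppose that at active context $l$ the bid $D$ is distributed as $U+M$, where $M$ is independent of $U$ and
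\[
|M-\mu_l|\le\delta_0,\qquad\E M=\mu_l+s_l\epsilon.
\]
Here $\epsilon>0$, and $\mu_l\in[-\frac14,\frac14]$ does not depend on $s$. Suppose also that flipping one sign changes the law of $(X,D,I)$ by at most $1/(4T)$ in squared Hellinger distance. Give context $l$ the value $q_0+\mu_l$ and the inactive context the value zero. Then every policy has regret at least $c\epsilon B-2$ for some $s$.
\end{lemma}

\begin{proof}
Write a bid at context $l$ as $\mu_l+z$. Its expected reward is $(q_0-z)\E G(z-(M-\mu_l))$. Fix small neighborhoods of $z_1$ and $z_2$, on opposite sides of their midpoint, on which $|g(z_i)(q_0-z)-G(z_i)|\le1/15$. For small $\delta_0$, the reward on the $i$th neighborhood is exactly
\[
(q_0-z)G(z)-s_l\epsilon\,g(z_i)(q_0-z).
\]
If $s_l=1$, every bid near $z_2$ thus earns at least $\epsilon/15$ less than $z_1$. If $s_l=-1$, every bid near $z_1$ earns at least $\epsilon/15$ less than $z_2$. Outside the neighborhoods, the reward is at most $\phi_0-c+\delta_0\|g\|_\infty$, whereas both $z_i$ earn at least $\phi_0-\delta_0$. So, for small $\delta_0$, any bid on the wrong side of the midpoint loses at least $c\epsilon$.

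The side of the bid is a test of $s_l$ based on fewer than $T$ i.i.d.\ observations. For sign vectors differing only at $l$, the squared Hellinger distance between the data laws is at most $1/4$, so their total variation distance is at most $1/2$. Under uniform signs the test errs with probability at least $1/4$. The policy therefore earns at least $c\epsilon\rho T$ less than the unconstrained optimum, on average over $s$.

Finally, bidding optimally in the first $\lfloor B\rfloor$ active rounds is feasible. The number $N_a$ of active rounds has mean $B/2$ and variance at most $B/2$. Since $(N_a-B)_+\le(N_a-B/2)^2/(2B)$, the unconstrained optimum exceeds $\mathrm{OPT}$ by at most $1+1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a) and (b)}

\paragraph{Construction.}
We may assume $B\ge1$. Let $\theta=\delta_0/(8r)$, let $N$ be a positive integer, and set $\delta=\theta/(2N)$. Use only the first $r$ context coordinates. Rival $i\le r$ has the $i$th unit vector as its slope, and all other slopes are zero. The active contexts are $\mathcal Y=\{2\delta,4\delta,\ldots,\theta\}^r$, and the inactive context is $(-4\theta,\ldots,-4\theta)$.

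Let $Z_i=U+W_i$, with $W$ independent of $U$. Rivals $i>r+1$ have $W_i=-1/4$ and are never highest. The variable $W_{r+1}$ is uniform on $\{-4\theta,0,4\theta\}$. Independently of it, given $s\in\{\pm1\}^{\mathcal Y}$, the vector $(W_1,\ldots,W_r)$ is drawn from an equal mixture of two laws.
\begin{itemize}
\item \emph{Background.} Choose uniformly among the $2r+1$ vectors in which at most one coordinate equals $\pm3\theta$ and all others equal $-8\theta$.
\item \emph{Signal.} Draw $y'$ uniformly from $\mathcal Y$. Draw $\mathcal S\subseteq[r+1]$ uniformly among the sets of odd size if $s_{y'}=1$, and among those of even size otherwise. Set
$W_i=-y_i'+\delta(\I\{i\in\mathcal S\}-\I\{r+1\in\mathcal S\})$ for $i\le r$.
\end{itemize}
These models belong to $\M_r$. For $r=1$ the variables $W_i$ are independent, so the models also belong to $\Mc$. It therefore suffices to prove (a). At context $y$ we have $D=U+M$, where $M=\max\{y_1+W_1,\ldots,y_r+W_r,W_{r+1}\}\in[-4\theta,4\theta]$.

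\paragraph{Effect of one sign.}
Fix a context $y$. Condition on the signal component, on $y'$, and on $W_{r+1}$. Let $m$ be the largest coordinate of $(y-y',W_{r+1})$, and let $A\subseteq[r+1]$ be the set of coordinates attaining it. All coordinates are multiples of $2\delta$, so only members of $A$ can be highest, and
\[
M=m+\delta\bigl(\I\{\mathcal S\cap A\ne\emptyset\}-\I\{r+1\in\mathcal S\}\bigr).
\]
The identity $I$ is uniform on $\mathcal S\cap A$ if this set is nonempty, and uniform on $A$ otherwise. Under either parity, the restriction of $\mathcal S$ to a proper subset of $[r+1]$ is uniform. There are three cases.
\begin{enumerate}
\item $A\cup\{r+1\}\ne[r+1]$. The law of $(M,I)$ does not depend on the parity. The inactive context always falls in this case, with $A=\{r+1\}$.
\item $A=[r]$. This requires all coordinates of $y-y'$ to be equal, so it occurs for at most $N$ contexts $y$. Each of the two indicators in $M$ has a law that does not depend on the parity, and hence neither does $\E M$. By symmetry among the first $r$ rivals, $\Pp(I=i)=1/r$ and $\E[M\I\{I=i\}]=\E M/r$ for $i\le r$.
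\item $A=[r+1]$. This happens exactly when $y=y'$ and $W_{r+1}=0$. The identity is uniform under both parities. The mean of $M$ is larger by $2^{-r}\delta$ under odd parity, because only an even set can be empty.
\end{enumerate}
Removing the conditioning, we find that the mean of $M$ at an active context $y$ depends only on $s_y$. It equals $\mu_y+s_y\epsilon$, where
\[
\epsilon=\frac{2^{-r}\delta}{12N^r}=c_rN^{-r-1},\qquad|M-\mu_y|\le8\theta\le\delta_0.
\]

\paragraph{Information about one sign.}
At an active context $y$, the pair $(D,I)$ has density $p_i(z)=\E[\I\{I=i\}g(z-M)]$. Let $g^*(z)=\sup_{|u|\le2\theta}g(z-u)$. For each $i\le r+1$, the background component gives probability at least $c_r$ to an outcome with $I=i$ and $M\le-2\theta$. It does the same for an outcome with $I=i$ and $M\ge2\theta$. By (U3), $p_i\ge c_rg^*$ for every $s$.

Now flip $s_{y'}$. This affects an event of probability $1/(2N^r)$, and in cases 2 and 3 we have $|m|+\delta\le2\theta$. Expand $g(z-M)$ around $M=m$. In case 3 the constant terms cancel between the two parities. In case 2 both the constant and the linear terms cancel. By (U2), the change in $p_i(z)$ is at most
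\[
CN^{-r}\delta\sqrt{g^*(z)}\quad\text{if }y=y',\qquad\qquad CN^{-r}\delta^2\sqrt{g^*(z)}\quad\text{for at most $N$ other contexts},
\]
and it is zero at all remaining contexts. The squared Hellinger distance is at most the $\chi^2$ divergence, and $g^*$ has bounded support. The law of $(X,D,I)$ therefore changes by at most
\[
\frac\rho{2N^r}\,C_rN^{-2r}(\delta^2+N\delta^4)\le C_r\rho N^{-3r-2}
\]
in squared Hellinger distance. Choose $N=\lceil(4C_rB)^{1/(3r+2)}\rceil$. Lemma~\ref{lem:assouad} gives regret at least $c_rBN^{-r-1}-2\ge c_rB^{(2r+1)/(3r+2)}-2$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(c) and (d)}

For (c), let $d_1=\lceil\log_2k\rceil+1$ and $d_2=d-d_1\ge d/2$. By comparing volumes, the unit ball of $\R^{d_1-1}$ contains $k$ points at pairwise distance at least $1/2$. Lift them to unit vectors $u_1,\ldots,u_k\in\R^{d_1}$. Their pairwise inner products are at most $7/8$.

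Let the shocks be independent copies of $U$, and put $\epsilon=c\sqrt{kd/B}$. For $s\in\{\pm1\}^{k\times d_2}$, take the slopes and active contexts
\[
\alpha_i=\bigl(u_i/2,\ 2\epsilon s_{i1},\ldots,2\epsilon s_{id_2}\bigr),\qquad x_{il}=(u_i,e_l)/2\quad(i\le k,\ l\le d_2),
\]
where $e_l$ is the $l$th unit vector. Since $B\ge kd^2$, we have $\epsilon\sqrt d\le c$, so $\|\alpha_i\|_2\le1$ for small $c$. At $x_{il}$, the shift of rival $i$ exceeds every other shift by at least $1/32-2\epsilon>1/64$. Rival $i$ is thus always highest, and $D$ is distributed as $U+1/4+s_{il}\epsilon$. The inactive context is $0$, which reveals nothing about $s$.

By (U2), $\sqrt g$ is Lipschitz. Flipping one sign therefore changes the law of $(X,D,I)$ by at most $C\rho\epsilon^2/(kd)\le1/(4T)$ in squared Hellinger distance, for small $c$. Lemma~\ref{lem:assouad} proves (c).

For (d), put $\epsilon=c\sqrt{d/B}$ and give every rival the slope $\epsilon s$, where $s\in\{\pm1\}^d$. Let $Z_1=U$ and let all other shocks be zero. These models lie in every class. With active contexts $e_1,\ldots,e_d$ and inactive context $0$, the same calculation applies.\qed

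\end{document}
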